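# A Superposition Approach to Convex Chance-Constrained Optimization with an Order-Optimal Number of Gaussian Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power grids with renewable generation must keep the probability of a constraint violation below a small level $\eta$. The scenario approach needs about $d/\eta$ independent scenarios for this, where $d$ is the number of decision variables. Importance sampling can remove the factor $1/\eta$, but it requires a known distribution. We determine how many independent observations are needed when the fluctuations are Gaussian with unknown mean and covariance. For every problem that is convex in the decision, including chance-constrained DC optimal power flow,
$$O\big(\varepsilon^{-2}\,(d+\ln(1/\delta))\,\ln^2(1/\eta)\big)$$
observations yield, with confidence $1-\delta$, a feasible decision that costs no more than the optimum at level $(1-\varepsilon)\eta$, provided that level is attainable. The bound depends on neither the dimension of the uncertainty nor the number of constraints. For small $\eta,\varepsilon,\delta$ it is optimal over this class up to an absolute constant. The algorithm takes time exponential in $d$; a feasibility guarantee alone needs just one convex program. For non-convex problems of bounded Vapnik–Chervonenkis dimension, the optimal power of $\ln(1/\eta)$ is three.

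**Index Terms:** chance-constrained optimization, scenario approach, rare events, optimal power flow

## I. Introduction

Wind and solar generation make power injections uncertain, while reliability standards tolerate only very rare failures. An operator must therefore guard against events that may never appear in the available record of forecast errors.

Chance-constrained optimal power flow (OPF) formalizes this task [1], [2]. It asks for the cheapest dispatch that satisfies all security limits jointly with probability at least $1-\eta$. The standard general tool is the scenario approach [3], which enforces the limits on sampled realizations. Discarding some of the samples makes the solution nearly optimal as well as feasible [4], [5]. These methods apply to every distribution, and so they need at least of order $1/\eta$ samples. A shorter record typically contains no failure at all.

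Lukashevich, Gorchakov, Vorobev, Deka and Maximov [6] showed that Gaussian structure removes this factor for direct current (DC) OPF. They sample only outside a polytope of harmless fluctuations. For $J$ linear limits and fixed confidence, their bound gives feasibility from $O(dJ^2\ln J)$ scenarios. Both the polytope and the sampler are computed from the true covariance, and the guarantee does not address cost.

Other methods also reduce the dependence on $\eta$. Nemirovski and Shapiro [7] obtain polylogarithmic sample sizes for constraints affine in the uncertainty by sampling from an amplified distribution, which makes the solution conservative. Blanchet, Zhang and Zwart [8] use conditional sampling from heavy-tailed laws. Decision scaling [9] uses ordinary samples and allows a broad class of tails, but its guarantee is asymptotic, needs asymptotically homogeneous constraints, and still requires a power of $1/\eta$. Closest to our setting, Lam and Li [10] fit a parametric model and simulate from it at a tightened risk level. Their conservatism grows with the number of parameters, which is of order $n^2$ for a Gaussian vector in $\mathbb R^n$.

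This leaves open what the Gaussian assumption is worth by itself, when the parameters are unknown and there are too few data to learn them. We answer this question in the generality of the scenario approach. Throughout, the data are independent observations of a Gaussian vector of arbitrary dimension. Put $\ell=\ln(1/\eta)$ and $D=d+\ln(1/\delta)$. Our contributions are the following.

1. For problems convex in the decision, one convex program built from $O(D\ell^2)$ observations has the feasibility guarantee of the scenario approach (Theorem III.3).
2. For the same problems, $O(\varepsilon^{-2}D\ell^2)$ observations give a feasible decision that is as cheap as any decision of risk at most $(1-\varepsilon)\eta$, if one exists (Theorem III.6). For small $\eta,\varepsilon,\delta$, no algorithm improves on this by more than a constant factor in the worst case (Theorem IV.2).
3. For non-convex problems of bounded Vapnik–Chervonenkis (VC) dimension whose scenario problems attain their minima, the dependence on $\eta$ is $\ell^3$, and this is sharp (Theorems III.7 and IV.3).

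We count observations, whereas [6] counts the scenarios that enter the optimization problem. Our programs still contain of order $1/\eta$ synthetic scenarios, and the algorithm of item 2 is exponential in $d$.

Several ingredients are known. The synthetic scenarios correspond to the classical unbiased estimator of a normal probability [11]. Lemma III.1 is a second-moment Gaussian version of a theorem of Klartag and Regev [12], who used hypercontractivity to show that random subspaces sample small subsets of a sphere. We also use the support-constraint argument of [3] and the counting method of [13], [14]. What is new is their use for decisions that depend on the data, and the resulting sharp bounds.

Section II states the problem. Section III presents and analyzes the algorithm, Section IV proves the lower bounds, and Section V concludes.

## II. Background and Problem Setup

### A. Notation

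The fluctuation vector is $\xi\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^n$. Both parameters are unknown, and $\Sigma$ may be singular. We write $P(E)$ for the probability that $\xi\in E$, and $\mathbb P,\mathbb E$ for probability and expectation over the data and the algorithm. A decision $x\in X\subset\mathbb R^d$ is secure under $\xi$ if it lies in a known set $\mathcal P(\xi)$.

| Symbol | Meaning |
|---|---|
| $A_x=\{\xi: x\notin\mathcal P(\xi)\}$ | failure event of $x$ |
| $R(x)=P(A_x)$ | risk of $x$ |
| $\eta,\varepsilon,\delta\in(0,1/2]$ | risk level, accuracy, error probability |
| $\ell$, $D$ | $\ln(1/\eta)$, $d+\ln(1/\delta)$ |
| $N$ | number of observations |
| $\bar\Phi$ | standard normal tail function |
| $C,c$ | positive absolute constants, varying between occurrences |

Sets of scenarios are counted with multiplicity. As is customary in scenario optimization, all events and selections are assumed measurable.

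### B. Problem Setup

The chance-constrained problem is
$$\mathrm{OPT}(\eta)=\inf\{\mathrm{cost}(x):\ x\in X,\ R(x)\le\eta\}.\tag{1}$$

**Assumption 1.** The set $X$ is nonempty, compact and convex, the cost is continuous and convex, and every $\mathcal P(\xi)$ is closed and convex.

The dependence of $\mathcal P(\xi)$ on $\xi$ is arbitrary. The DC OPF of [6] is the case $\mathcal P(\xi)=\{x:W(x+\xi)\le b\}$. Optimized participation factors, linear corrective redispatch and any number of contingencies are also covered. So is any known invertible transformation of a Gaussian vector, since it can be absorbed into $\mathcal P$.

We call $x\in X$ an **$\varepsilon$-solution** if
$$R(x)\le\eta\qquad\text{and}\qquad \mathrm{cost}(x)\le \mathrm{OPT}\big((1-\varepsilon)\eta\big).$$
Whenever $\varepsilon$-solutions are discussed, we assume that some $x\in X$ has $R(x)\le(1-\varepsilon)\eta$. An algorithm knows $X$, the cost and $\mathcal P$. It may be randomized, and it sees $N$ independent observations of $\xi$.

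### C. Scenario Approach

For a finite set $T$ of scenarios, the scenario problem is
$$\min\{\mathrm{cost}(x):\ x\in X,\ x\in\mathcal P(\xi)\text{ for all }\xi\in T\}.\tag{2}$$
We call $T$ feasible if (2) is, and denote the solution by $x(T)$. Under Assumption 1 we break ties by minimizing $(\mathrm{cost}(x),x_1,\dots,x_d)$ lexicographically. Thus, if $B\subset T$ and $x(B)$ is secure under all of $T$, then $x(T)=x(B)$. The next fact is standard [3].

**Lemma II.1.** *Under Assumption 1, every feasible $T$ has a subset $B$ with $|B|\le d$ and $x(B)=x(T)$.*

*Proof.* The points of $X$ that strictly precede $x(T)$ form a convex set. This set and the sets $\mathcal P(\xi)$, $\xi\in T$, have no common point. By Helly's theorem, some subfamily of at most $d+1$ of them has no common point. The subfamily includes the first set, because all the others contain $x(T)$. Its remaining members define $B$. ∎

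## III. Algorithm

### A. Idea and Sketch

The algorithm has three steps: generating scenarios, listing candidate decisions, and validating them.

First, a suitably normalized linear combination of Gaussian observations has the same law as one observation. About $\ell^2$ observations generate $1/\eta$ such combinations that detect any fixed event of probability $\eta$ with constant probability. We call this collection a block.

Second, the scenarios in a block are strongly dependent, so the guarantee of [3] does not apply to them individually. However, the solution of (2) is determined by at most $d$ blocks, and the remaining blocks test it independently. Hence $O(D)$ blocks suffice. If a few scenarios may be discarded from each block, we obtain a list that contains a nearly optimal decision and whose size does not grow as $\eta\to0$.

Finally, fresh blocks certify the risk of a listed decision. We compare lists of increasing accuracy, which avoids losing a factor $\ln(1/\varepsilon)$.

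### B. Superposed Scenarios

Fix $\alpha\in(0,1/2]$ and put
$$a=\ln(1/\alpha),\qquad k=\lceil 3a(1+a)\rceil,\qquad K=\lceil1/\alpha\rceil .$$
A **block of level $\alpha$** is generated as follows.

1. Take $k$ fresh observations $\xi^1,\dots,\xi^k$.
2. Draw $K$ independent vectors $w=\frac1k\mathbf 1+\sqrt{1-1/k}\;\omega$, where $\omega$ is uniform on the unit sphere of $\mathbf 1^\perp\subset\mathbb R^k$.
3. Output the $K$ scenarios $\sum_t w_t\xi^t$.

**Lemma III.1.** *Let $E$ be a fixed event, $p=P(E)$ and $\bar p=\max(p,\alpha)$. The fraction $Y$ of a block of level $\alpha$ that falls in $E$ satisfies*
$$\mathbb EY=p,\qquad \mathbb EY^2\le5\bar p^{\,2}.$$
*If $p\ge\alpha$, the block meets $E$ with probability at least $1/5$.*

*Proof.* Write $\xi^t=\mu+\Sigma^{1/2}g^t$ with independent standard Gaussian vectors $g^t$. Since $\sum_t w_t=\sum_t w_t^2=1$, a scenario equals $\mu+\Sigma^{1/2}g$, where $g=\sum_tw_tg^t$ is standard Gaussian given $w$. Hence $\mathbb EY=p$.

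Given two weight vectors $w,w'$, the corresponding $g,g'$ are jointly Gaussian with cross-covariance $\rho I$, where
$$\rho=w^\top w'=\tfrac1k+(1-\tfrac1k)\,\omega^\top\omega' .$$
Nelson's hypercontractive inequality [15, Ch. 11] states that
$$\mathbb E f(g)h(g')\le\|f\|_{1+|\rho|}\,\|h\|_{1+|\rho|}.\tag{3}$$
(For $\rho<0$, replace $g'$ by $-g'$.) So, given the weights, both scenarios lie in $E$ with probability at most
$$\bar p^{\,2/(1+|\rho|)}\le\bar p^{\,2-2|\rho|}\le\bar p^{\,2}e^{2a|\rho|}.$$

The variable $\omega^\top\omega'$ is symmetric, and its even moments are at most those of $\mathcal N(0,1/(k-1))$. Therefore $\mathbb Ee^{s|\omega^\top\omega'|}\le2e^{s^2/(2(k-1))}$ for $s\ge0$, and
$$\mathbb Ee^{2a|\rho|}\le2e^{2a(1+a)/k}\le2e^{2/3}<4 .$$
It follows that $\mathbb EY^2\le p/K+4\bar p^{\,2}\le5\bar p^{\,2}$. The last claim follows from $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$. ∎

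Simulating from a fitted Gaussian would not work here. It also produces linear combinations, but with weights of random norm. For $\xi\sim\mathcal N(0,I_n)$, fixed $k$ and $n\to\infty$, we have $\|\sum_t w_t\xi^t\|^2/n\to\|w\|^2$. The shell $\{|\,\|\xi\|^2-n|\le n^{2/3}\}$ then has true probability tending to one and fitted probability tending to zero.

### C. Scenario Approximation with Superposition

The next lemma applies the argument of [3] to whole blocks.

**Lemma III.2.** *Let Assumption 1 hold, let $F$ be a fixed event, and let $\beta\in(0,1)$. Let $T_1,\dots,T_q$, $q\ge d$, be independent random finite sets with union $T$. Suppose that for every fixed event $E$ disjoint from $F$ with $P(E)\ge\alpha$, each $T_b$ meets $E$ with probability at least $\beta$. Then*
$$\mathbb P\big(T\text{ is feasible and }P(A_{x(T)}\setminus F)\ge\alpha\big)\le\Big(\frac{2}{\beta(1-\beta)}\Big)^{d}e^{-\beta q/2}.$$

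*Proof.* For $I\subset\{1,\dots,q\}$ let $T_I=\bigcup_{b\in I}T_b$. If the event occurs, Lemma II.1 gives an $I$ of size $d$ with $x(T_I)=x(T)$. Then $E=A_{x(T_I)}\setminus F$ has $P(E)\ge\alpha$, and every $T_b$ with $b\notin I$ misses $E$.

For fixed $I$, condition on $T_I$. The other sets all miss $E$ with probability at most $(1-\beta)^{q-d}$. A union bound gives $\binom qd(1-\beta)^{q-d}$. To finish, use $\binom qd(\beta/2)^d\le(1+\beta/2)^q$ and $(1+\beta/2)(1-\beta)\le e^{-\beta/2}$. ∎

**Theorem III.3.** *Let Assumption 1 hold, and let $S$ be the union of $q=\lceil26d+10\ln(1/\delta)\rceil$ independent blocks of level $\eta$. This uses at most $CD\ell^2$ observations. With probability at least $1-\delta$, either $S$ is infeasible or $R(x(S))\le\eta$. Moreover, any fixed $x\in X$ is secure under all of $S$ with probability at least $1-|S|\,R(x)$.*

*Proof.* By Lemma III.1, Lemma III.2 applies with $F=\emptyset$ and $\beta=1/5$. It gives the bound $12.5^{\,d}e^{-q/10}\le\delta$. The last claim is a union bound, since each scenario has law $P$. ∎

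Here $|S|=O(D/\eta)$, so the convex program has the same order of size as the classical one. The constants are not optimized. At $\eta=10^{-6}$ the theorem asks for about $1.6\cdot10^4$ observations per decision variable instead of about $10^6$. At $\eta=10^{-4}$ the two counts are comparable.

### D. Discarding Scenarios

The solution in Theorem III.3 can be conservative. To compete with an unknown decision $x^*$, we must discard the scenarios under which $x^*$ fails. The possible ways of discarding lead to few distinct solutions.

Let $\alpha\le\eta$. Take $q=\lceil63d+20\ln(1/\delta)\rceil$ independent blocks of level $\alpha$, with union $S$, and put $r=10K\eta$. The **list** $\mathcal L$ consists of all points $x(B)$ such that $B\subset S$ is feasible, $|B|\le d$, and $x(B)$ fails under at most $r$ scenarios in each block that meets $B$.

**Lemma III.4.** *Under Assumption 1, $\ln|\mathcal L|\le q+d\ln(58\eta/\alpha)$. For every fixed $x^*\in X$ with $R(x^*)\le\eta$, with probability at least $1-\delta$ some $x\in\mathcal L$ satisfies*
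$$\mathrm{cost}(x)\le\mathrm{cost}(x^*),\qquad P(A_x\setminus A_{x^*})\le\alpha.\tag{4}$$

*Proof.* We count by the method of [13], [14]. Fix the set $I$ of blocks that $B$ meets. There are at most $2^q$ choices, and $|I|\le d$. Keep each scenario in these blocks independently with probability $\pi=1/(1+r)$.

Consider a listed point $x(B)$ with this $I$. It fails under at most $dr$ scenarios in these blocks. With probability at least
$$\pi^d(1-\pi)^{dr}\ge\big(e(1+r)\big)^{-d},$$
we keep all of $B$ and none of those scenarios. The kept set then has solution $x(B)$. These events are disjoint for distinct points, so $|\mathcal L|\le2^q(e(1+r))^d$. The size bound follows from $1+r\le21\eta/\alpha$.

For the second claim, call a block heavy if more than $r$ of its scenarios lie in $A_{x^*}$. By Markov's inequality, this has probability at most $1/10$. Let $T_b$ be empty if block $b$ is heavy. Otherwise let $T_b$ consist of the scenarios of block $b$ outside $A_{x^*}$.

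By Lemma III.1, the hypothesis of Lemma III.2 holds with $F=A_{x^*}$ and $\beta=1/5-1/10$. The decision $x^*$ is secure under all of $T=\bigcup_bT_b$. So $T$ is feasible, and $x(T)$ satisfies (4) except with probability $(200/9)^de^{-q/20}\le\delta$.

It remains to see that $x(T)\in\mathcal L$. Take $B\subset T$ from Lemma II.1. A block that meets $B$ is not heavy. In such a block, $x(T)$ can fail only under the at most $r$ scenarios in $A_{x^*}$. ∎

### E. Validation and the Main Theorem

Risks are estimated by the standard median-of-means method.

**Lemma III.5.** *Let $\mathcal E$ be a fixed family of at most $M$ events, and let $\theta\in(0,1]$. From $C\theta^{-2}\ln(M/\delta)$ blocks of level $\alpha$ one can compute numbers $L(E),U(E)$ such that, with probability at least $1-\delta$, every $E\in\mathcal E$ satisfies*
$$L(E)\le P(E)\le U(E),\qquad U(E)-L(E)\le\theta\,(P(E)+\alpha).$$

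*Proof.* Let $\tau=\theta/3$ and $p=P(E)$. Average $Y$ over $\lceil20/\tau^2\rceil$ blocks. By Lemma III.1 and Chebyshev's inequality, the average is within $\tau(p+\alpha)$ of $p$ with probability at least $3/4$. By Hoeffding's inequality, the median $\tilde p$ of $\lceil8\ln(M/\delta)\rceil$ independent averages has this accuracy except with probability $\delta/M$. The same blocks serve all events. Put
$$L=\frac{\tilde p+\alpha}{1+\tau}-\alpha,\qquad U=\frac{\tilde p+\alpha}{1-\tau}-\alpha .$$
When the median is accurate, $L\le p\le U$ and $U-L\le2\tau(p+\alpha)/(1-\tau)\le\theta(p+\alpha)$. ∎

We can now state the full algorithm. Set
$$m=\lceil\log_4(2/\varepsilon)\rceil,\qquad\alpha_i=4^{-i}\eta,\qquad\theta_i=2^i\varepsilon/24,\qquad\delta_i=2^{-i-1}\delta .$$
Then $\alpha_m\le\varepsilon\eta/2$, and $\theta_i\le1$ for $i\le m$. Let $\mathcal L_0$ contain one dummy element $x_0$ with $A_{x_0}=\emptyset$. Every list and every validation uses fresh observations.

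1. For $i=1,\dots,m$, build a list $\mathcal L_i$ with parameters $(\alpha_i,\delta_i)$.
2. For $i=1,\dots,m$, apply Lemma III.5 with $(\alpha_i,\theta_i,\delta_i)$ to all events $A_x\setminus A_y$ and $A_y\setminus A_x$, where $x\in\mathcal L_i$ and $y\in\mathcal L_{i-1}$. Call the results $L_i,U_i$.
3. For each chain $x_1\in\mathcal L_1,\dots,x_j\in\mathcal L_j$ with $1\le j\le m$, compute
$$Q=\sum_{i=1}^j\Big[U_i(A_{x_i}\setminus A_{x_{i-1}})-L_i(A_{x_{i-1}}\setminus A_{x_i})\Big].$$
4. Among the chains with $Q\le\eta$, return the cheapest endpoint $x_j$. If there is none, report failure.

**Theorem III.6.** *Let Assumption 1 hold. For all $n$, $\mu$ and $\Sigma$, the algorithm returns an $\varepsilon$-solution with probability at least $1-\delta$, using*
$$N\le C\,\frac{\big(d+\ln(1/\delta)\big)\ln^2(1/\eta)}{\varepsilon^2}$$
*observations.*

*Proof.* We first count observations. A block of level $\alpha_i$ uses at most $Ci^2\ell^2$ of them. The list $\mathcal L_i$ needs at most $CDi$ blocks, and Lemma III.4 gives $\ln|\mathcal L_i|\le CDi$. Validation at level $i$ therefore needs at most $C\theta_i^{-2}Di$ blocks. Since $\theta_i\le1$,
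$$N\le C\sum_{i=1}^m\theta_i^{-2}Di^3\ell^2\le C\varepsilon^{-2}D\ell^2\sum_{i\ge1}i^34^{-i}\le C\varepsilon^{-2}D\ell^2 .$$

Now fix $x^*\in X$ with $R^*:=R(x^*)\le(1-\varepsilon)\eta$. With probability at least $1-2\sum_i\delta_i\ge1-\delta$, the conclusions of Lemmas III.4 and III.5 hold at all levels. Here Lemma III.5 is applied conditionally on the lists. We work on this event.

For any chain, write $A_i=A_{x_i}$. The sum $\sum_i[P(A_i\setminus A_{i-1})-P(A_{i-1}\setminus A_i)]$ telescopes to $R(x_j)$. Hence
$$R(x_j)\le Q\le R(x_j)+\sum_{i=1}^j\theta_i\big(P(A_i\triangle A_{i-1})+2\alpha_i\big).\tag{5}$$
The left inequality shows that any returned decision has risk at most $\eta$.

It remains to find a cheap chain with $Q\le\eta$. For each $i$, choose $x_i\in\mathcal L_i$ satisfying (4) with $\alpha_i$. Let $j\ge1$ be the first index with $R(x_j)\le R^*$, or $j=m$ if there is none. Put $s=\max(R^*-R(x_j),0)$. We have the identity
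$$P(A_i\triangle A_{x^*})=2P(A_i\setminus A_{x^*})+R^*-R(x_i).$$
This quantity is at most $2\alpha_i$ for $1\le i<j$, and at most $2\alpha_j+s$ for $i=j$. For $i=0$ it equals $R^*\le2\alpha_0$. Since $\alpha_{i-1}=4\alpha_i$, the triangle inequality gives
$$P(A_i\triangle A_{i-1})\le10\alpha_i+s\,\mathbf 1\{i=j\}.$$
Substituting in (5) and using $\theta_j\le1$,
$$Q\le R(x_j)+s+12\sum_{i\ge1}\theta_i\alpha_i\le\max(R(x_j),R^*)+\varepsilon\eta/2 .$$

Either $R(x_j)\le R^*$, or $j=m$ and $R(x_j)\le R^*+\alpha_m\le R^*+\varepsilon\eta/2$. In both cases $Q\le R^*+\varepsilon\eta\le\eta$. So the output costs at most $\mathrm{cost}(x_j)\le\mathrm{cost}(x^*)$.

Finally, let $x^*$ run through a sequence whose costs decrease to $\mathrm{OPT}((1-\varepsilon)\eta)$. The events "the output has risk at most $\eta$ and costs at most $\mathrm{cost}(x^*)$" decrease, and each has probability at least $1-\delta$. So does their intersection. ∎

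### F. Non-Convex Problems and Outages

Convexity was used only to build the lists. It can be replaced by the following condition, which allows integer decisions and polynomial constraints such as the AC power flow equations.

**Assumption 2.** The family $\{A_x:x\in X\}$ has VC dimension at most $v$, where $v\ge1$, and every feasible problem (2) has a minimizer $x(T)$.

**Theorem III.7.** *Under Assumption 2, an $\varepsilon$-solution can be found with probability at least $1-\delta$ from $C\varepsilon^{-2}\big(v\ell+\ln(1/\delta)\big)\ell^2$ observations.*

*Proof.* Let $S$ be the union of $q=\lceil C(v\ln(1/\alpha)+\ln(1/\delta))\rceil$ independent blocks of level $\alpha$. Put $\mathcal L=\{x(S\setminus A_y):y\in X\}$. Sauer's lemma gives $|\mathcal L|\le(eqK/v)^v\le e^{Cq}$.

We use the following bound from [16]. Suppose a class of $\{0,1\}$-valued functions has at most $\Pi$ patterns on any $2q$ points, and $q\ge8/\beta$. Then the probability that some member with mean at least $\beta$ vanishes on $q$ i.i.d. points is at most $2\Pi\,2^{-\beta q/2}$.

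Fix $x^*$. Take the points to be blocks, and take the functions that indicate whether a block meets $A_x\setminus A_{x^*}$, for $x\in X$. Then $\Pi\le(2eqK/v)^v$, and Lemma III.1 allows $\beta=1/5$. For $C$ large enough the bound is at most $\delta$. Thus, with probability at least $1-\delta$, the set $S$ meets every $A_x\setminus A_{x^*}$ of probability at least $\alpha$. In that case $x(S\setminus A_{x^*})\in\mathcal L$ satisfies (4).

These lists replace those of Lemma III.4. The proof of Theorem III.6 then applies with $v\ell+\ln(1/\delta)$ in place of $D$. ∎

Likewise, the distribution entered only through Lemma III.1. This lets us add equipment outages with unknown rates.

**Theorem III.8.** *Append to $\xi$ any number of finite-valued coordinates, independent of each other and of the Gaussian part. Suppose each possible value of each such coordinate has probability at least a known $\lambda\in(0,1/2]$. Then Theorems III.3, III.6 and III.7 hold, for suitably modified blocks, with the factor $\ell^2$ replaced by $\ell^2+\ell/\lambda$.*

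*Proof.* Take $k=\lceil3a(1+a+1/\lambda)\rceil$. In each scenario, copy each discrete coordinate from an independently and uniformly chosen observation of the block. Every scenario has the correct law. In two scenarios, a given discrete coordinate is shared with probability $1/k$ and is otherwise independent.

For such pairs, the General Hypercontractivity Theorem [15, Ch. 10] gives (3) with exponent $u/(u-1)$ whenever $u>2$ and $1/k\le\lambda^{1-2/u}/(u-1)$. We take $u=1+\lambda k$. Applying (3) to the two independent parts in turn gives it for the whole vector, with exponent $1+|\rho|+1/(\lambda k)$. The bound $2e^{2a(1+a)/k}$ in the proof of Lemma III.1 becomes $2e^{2a(1+a+1/\lambda)/k}<4$. So that lemma holds with the new $k$, and the rest is unchanged. ∎

## IV. Lower Bounds

The factor $\ell^2/\varepsilon^2$ arises because a relative change of order $\varepsilon/\ell$ in a variance changes a tail probability near $\eta$ by a factor $1+\varepsilon$. Below, KL denotes the Kullback–Leibler divergence.

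**Lemma IV.1.** *Let $0<p_0<p_1\le1/4$, $z_i=\bar\Phi^{-1}(p_i)$ and $t=z_0^2/z_1^2-1$. Then*
$$t\le C\,\frac{\ln(p_1/p_0)}{\ln(1/p_1)}.$$
*Also, $\mathrm{KL}\big(\mathcal N(0,\tfrac1{1+s})\,\|\,\mathcal N(0,1)\big)\le s^2/4$ for every $s\ge0$.*

*Proof.* The derivative of $-\ln\bar\Phi(z)$ is at least $z$, so $z_0^2-z_1^2\le2\ln(p_1/p_0)$. The ratio $-\ln\bar\Phi(z)/z^2$ is bounded for $z\ge\bar\Phi^{-1}(1/4)$, so $z_1^2\ge c\ln(1/p_1)$. This proves the first claim. The divergence equals $\frac12\big(\ln(1+s)-\frac s{1+s}\big)$, which vanishes at zero and has derivative at most $s/2$. ∎

We use two standard testing bounds [17].

- **Bretagnolle–Huber.** The two error probabilities of any test between two laws sum to at least $\frac12e^{-\mathrm{KL}}$.
- **Fano.** Suppose $M\ge4$ laws each have divergence at most $\kappa$ from a common law. If the true one can always be identified with probability at least $7/8$, then $\kappa\ge\frac78\ln M-\ln2\ge\frac38\ln M$.

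**Theorem IV.2.** *Let $\eta\le1/4$, $\varepsilon\le1/36$, $\delta\le1/8$ and $n\ge3d$. An algorithm that finds an $\varepsilon$-solution with probability at least $1-\delta$ for every instance satisfying Assumption 1 needs*
$$N\ge c\,\frac{\big(d+\ln(1/\delta)\big)\ln^2(1/\eta)}{\varepsilon^2}.$$
*This holds even if $\mu=0$ is known and $\mathcal P(\xi)$ is given by finitely many inequalities that are affine in $x$ and in $\xi$ separately.*

*Proof.* We treat the two terms separately, padding the instances with unused coordinates.

*The term $\ln(1/\delta)$.* Apply Lemma IV.1 with $p_1=\eta$ and $p_0=(1-2\varepsilon)\eta$, so that $t\le C\varepsilon/\ell$. Minimize $x\in[0,z_0]$ under the constraint $\xi\le x$, where $\xi$ has variance $1$ or $1/(1+t)$.

In the first case, every $\varepsilon$-solution has $x\ge z_1$. In the second, $R(z_1)=p_0<(1-\varepsilon)\eta$, so every $\varepsilon$-solution has $x<z_1$. The algorithm therefore distinguishes the two cases, and $2\delta\ge\frac12e^{-Nt^2/4}$. This gives $N\ge c\varepsilon^{-2}\ell^2\ln(1/\delta)$, which proves the theorem when $d<24$.

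*The term $d$.* Let $d\ge24$. Greedy selection and Hoeffding's inequality give a set $\mathcal C\subset\{\pm1\}^d$ with $|\sigma^\top\sigma'|\le d/2$ for distinct members and
$$|\mathcal C|\ge e^{d/8}/2\ge e^{d/16}>4 .$$
Let $X$ be the convex hull of $\mathcal C$, with zero cost. Let $\xi=(\xi^+,\xi^-,\zeta)$ have three independent parts in $\mathbb R^d$, the first two being standard Gaussian. The constraints are
$$(1+x_j)(\xi_j^+-z)\le0,\qquad(1-x_j)(\xi_j^--z)\le0\qquad(1\le j\le d),\tag{6}$$
$$\sigma^\top\zeta/\sqrt d\le u+\Lambda\,(d-\sigma^\top x)\qquad(\sigma\in\mathcal C).\tag{7}$$
Constraints (6) will force $x$ into $\mathcal C$, and (7) will single out one hidden member $\sigma_*$.

Put $H=-\ln(1-\eta)$, so that $\eta\le H\le4\eta/3$. Define $z,p_0,p_1$ by
$$\bar\Phi(z)=1-e^{-5H/(6d)},\qquad p_0=1-e^{-(1/6-3\varepsilon)H},\qquad p_1=1-e^{-(1/6+3\varepsilon)H}.$$
Then $p_1\le\eta$ and $p_1/p_0\le(1+18\varepsilon)/(1-18\varepsilon)$. Lemma IV.1 gives $t\le C\varepsilon/\ell$. Set
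$$s=\frac{4t}3,\qquad u=\frac{z_0}{\sqrt{1+s}},\qquad\zeta\sim\mathcal N\Big(0,\ I-\frac{s}{1+s}\,\frac{\sigma_*\sigma_*^\top}{d}\Big).$$

The variance of $\sigma^\top\zeta/\sqrt d$ equals $1/(1+s)$ for $\sigma=\sigma_*$. For other $\sigma\in\mathcal C$ it lies between $(1+t)/(1+s)$ and $1$. So this variable exceeds $u$ with probability $p_0$ in the first case and at least $p_1$ in the second. Choose $\Lambda$ so large that $|\mathcal C|\,\bar\Phi(u+\Lambda d/2)\le\varepsilon\eta$. The constraints do not depend on $\sigma_*$. There are three kinds of decisions.

- If $x\in X\setminus\mathcal C$, then $x$ gives positive weight to two members of $\mathcal C$. They differ in at least $d/4$ coordinates, and $|x_j|<1$ in each of these. So at least $5d/4$ of the factors $1\pm x_j$ in (6) are positive, and $R(x)\ge1-e^{-25H/24}>\eta$.
- If $x\in\mathcal C\setminus\{\sigma_*\}$, then (6) holds with probability $e^{-5H/6}$. Independently, (7) fails for $\sigma=x$ with probability at least $p_1$. So $R(x)\ge1-e^{-(1+3\varepsilon)H}>\eta$.
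- If $x=\sigma_*$, a union bound and concavity give
$$R(x)\le1-e^{-(1-3\varepsilon)H}+\varepsilon\eta\le\eta-3\varepsilon H(1-\eta)+\varepsilon\eta\le(1-\varepsilon)\eta .$$

Thus $\sigma_*$ is the only $\varepsilon$-solution. For every $\sigma_*$, the data have divergence at most $Ns^2/4$ from standard Gaussian data. Fano's bound gives $Ns^2/4\ge3d/128$, so $N\ge c\varepsilon^{-2}d\ell^2$. ∎

Without convexity, the third logarithm in Theorem III.7 cannot be removed.

**Theorem IV.3.** *Let $\eta\le1/16$ and $\delta\le1/8$. There is a problem satisfying Assumption 2 with $v=1$ for which finding an $\varepsilon$-solution with probability at least $1-\delta$ requires $N\ge c\varepsilon^{-2}\ln^3(1/\eta)$ in the worst case over $\Sigma$.*

*Proof.* Let $n=\lfloor1/(4\eta)\rfloor\ge4$. By continuity, some $p_1\in[\eta,2\eta]$ satisfies $p_1(1-p_1)^{n-1}=\eta$. Apply Lemma IV.1 with $p_0=(1-\varepsilon)p_1$, so that $t\le C\varepsilon/\ell$. Take $X=\{1,\dots,n\}$, zero cost, and
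$$A_j=\{\xi:\ \xi_j>z_1\text{ and }\xi_i\le z_1\text{ for all }i\ne j\}.$$
These events are disjoint, so their VC dimension is one.

Let the coordinates of $\xi$ be independent and standard Gaussian, except that a hidden coordinate $j_*$ has variance $1/(1+t)$. Then $R(j_*)=(1-\varepsilon)\eta$. Every other $j$ has $R(j)=p_1(1-p_0)(1-p_1)^{n-2}>\eta$. The algorithm must therefore identify $j_*$, and Fano's bound gives $Nt^2/4\ge\frac38\ln n\ge c\ell$. ∎

## V. Conclusion

For convex chance-constrained problems with Gaussian uncertainty of unknown mean and covariance, the worst-case number of observations needed for an $\varepsilon$-solution is of exact order $\varepsilon^{-2}(d+\ln(1/\delta))\ln^2(1/\eta)$, in the parameter range of Theorem IV.2. The Gaussian assumption alone thus replaces $1/\eta$ by $\ln^2(1/\eta)$, however many uncertain injections and security limits there are.

The guarantees rely on independent observations and on the model being exact, and we have not tested the method numerically. The lower bound concerns the whole class, so particular networks may need fewer observations. It remains open which structured problems admit this sample size in polynomial time, and what the sharp joint dependence on $v$ and $\eta$ is without convexity.

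## References

[1] D. Bienstock, M. Chertkov and S. Harnett, "Chance-constrained optimal power flow: Risk-aware network control under uncertainty," *SIAM Review*, vol. 56, 2014.

[2] A. Peña-Ordieres, D. K. Molzahn, L. A. Roald and A. Wächter, "DC optimal power flow with joint chance constraints," arXiv:1911.12439.

[3] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Automatic Control*, vol. 51, 2006.

[4] M. C. Campi and S. Garatti, "A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality," *J. Optim. Theory Appl.*, vol. 148, 2011.

[5] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM J. Optim.*, vol. 19, 2008.

[6] A. Lukashevich, V. Gorchakov, P. Vorobev, D. Deka and Y. Maximov, "Importance sampling approach to chance-constrained DC optimal power flow," arXiv:2111.11729.

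[7] A. Nemirovski and A. Shapiro, "Scenario approximations of chance constraints," in *Probabilistic and Randomized Methods for Design under Uncertainty*, Springer, 2006.

[8] J. Blanchet, F. Zhang and B. Zwart, "Efficient scenario generation for heavy-tailed chance constrained optimization," *Stochastic Systems*, vol. 14, 2024.

[9] J. Choi, A. Deo, C. Lagoa and A. Subramanyam, "Decision scaling for rare chance-constrained programs," arXiv:2603.17344.

[10] H. Lam and F. Li, "Parametric scenario optimization under limited data: A distributionally robust optimization view," arXiv:1904.11626.

[11] S. G. Ghurye and I. Olkin, "Unbiased estimation of some multivariate probability densities and related functions," *Ann. Math. Statist.*, vol. 40, 1969.

[12] B. Klartag and O. Regev, "Quantum one-way communication is exponentially stronger than classical communication," arXiv:1009.3640.

[13] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, 1989.

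[14] J. Matoušek, "On geometric optimization with few violated constraints," *Discrete Comput. Geom.*, vol. 14, 1995.

[15] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[16] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
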